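# Event-Based Federated Q-Learning Without a Heterogeneity Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Er & Muehlebach (2024) showed that event-based QAvg approximates the Q-function of the best shared policy up to $2\delta+3\epsilon$, where $\delta$ is a communication threshold and $\epsilon$ measures environment heterogeneity. This paper replaces that floor by $\delta+\eta\epsilon$ for arbitrarily small $\eta>0$, where the shared policy may use its history. For a fixed number of agents, the communication amounts to a number of Q-tables that is polynomial in $1/\eta$ and only polylogarithmic in the horizon and the size of the state-action space. A lower bound shows that polynomial dependence on $1/\eta$ is necessary.

## 1. Introduction

In federated reinforcement learning, agents in different environments look for one policy that performs well on average. Er & Muehlebach (2024) assume that every locally optimal Q-function is within $\epsilon$ of the target, and prove that their event-based algorithm, EBQAvg, approaches the target up to $2\delta+3\epsilon$. Under this assumption a single agent already attains error $\epsilon$ without communicating. The benefit of cooperation therefore lies below $\epsilon$. We show that any fraction of $\epsilon$ can be reached, with no assumption on the similarity of the transition kernels and with far less communication, asymptotically, than pooling them.

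## 2. Related Work

With decreasing step-sizes, QAvg converges to the optimal Q-function of the *averaged kernel* (Jin et al., 2022). Wang et al. (2025) analyze the same target under sampling. That target can differ from the value of the best shared policy by order $\epsilon/(1-\gamma)$, as Section 6 shows. Salgia & Chi (2024) study the communication complexity of identical environments. For the average return itself, policy gradient methods reach stationary points (Wang et al., 2024) or global optimality up to a heterogeneity floor (Labbi et al., 2026). The latter work also shows that optimal shared policies can be non-stationary. We know of no earlier federated guarantee for the optimal average return that has no floor and uses communication polylogarithmic in the horizon and nearly linear in the table size.

When all kernels are held in one place, the problem is known as a multiple-environment, multi-model, or latent MDP (Raskin & Sankur, 2014; Steimle et al., 2021; Kwon et al., 2021). From this literature we take dynamic programming over beliefs and the recursion that discards unlikely environments (Chatterjee et al., 2025; Bordais & Raskin, 2026). These methods read every kernel in full.

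We also use the following known ideas:

- send-on-delta transmission (Miskowicz, 2006) and sampling from linear sketches (Monemizadeh & Woodruff, 2010);
- robust Bellman equations (Iyengar, 2005), compared by doubling the variables (Crandall et al., 1992);
- multiplicative updates that imitate hidden data on a family of tests (Hardt & Rothblum, 2010; Jetchev & Pietrzak, 2014);
- the description-length argument for reusing a sample (Dwork et al., 2015);
- the bounded cumulative Hellinger error of Bayesian mixtures (Hutter, 2003).

The central new step is Lemma A.6. It shows that an agent needs to know the *disagreement* between its kernel and the others only to a relative accuracy whose inverse is logarithmic in the horizon.

## 3. Problem Formulation

There are $n\ge2$ environments with common finite spaces $\mathcal S,\mathcal A$ of sizes $S,A$, a common reward $R\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. As in Er & Muehlebach (2024), agent $k$ knows its own kernel $\mathcal P_k$. Its Bellman operator is $\mathcal T_k$, with fixed point $Q^k_*$. The agents and the server share random bits. We count all transmitted bits, in both directions, and do not count local computation.

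A shared policy may depend on past states and actions, but not on the index $k$. The objective is

$$\max_\pi\ \frac1n\sum_{k=1}^n\mathbb E^\pi_{\mathcal P_k}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\ \Big|\ s_0\sim\mathcal D\Big].\tag{1}$$

Let $Q^\pi(s,a)$ be the same average conditioned on $(s_0,a_0)=(s,a)$, and define

$$Q_*=\max_\pi Q^\pi,\qquad \epsilon_0=\max_s\Big[\frac1n\sum_k\max_aQ^k_*(s,a)-\max_aQ_*(s,a)\Big].\tag{2}$$

One policy attains all entries of $Q_*$, because the history contains $(s_0,a_0)$. With a greedy first action, it solves (1) for every $\mathcal D$.

Er & Muehlebach (2024) write (1) with memoryless policies. We read their target as $Q_\circ=Q^{\pi_\circ}$ for a memoryless maximizer $\pi_\circ$, and give guarantees for both targets. Suppose their heterogeneity assumption, $|Q_*^k-Q'|_\infty\le\epsilon$ for all $k$, holds for $Q'=Q_\circ$ or $Q'=Q_*$. Since $Q'\le Q_*\le\frac1n\sum_kQ_*^k$, we get

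$$Q'\le Q_*\le Q'+\epsilon,\qquad\epsilon_0\le\epsilon.\tag{3}$$

Unlike $\epsilon$, the quantity $\epsilon_0$ vanishes whenever the environments have a common optimal policy.

## 4. Corrected Event-Based Q-Learning Algorithm

The algorithm first estimates the mean of the local optima. It then subtracts the loss caused by sharing a policy. All constants and grids are fixed in Definition A.1.

**Warm-up.** All tables start at some $\bar Q_0\in[0,H]^{\mathcal S\times\mathcal A}$. In each round, agent $k$ applies $Q\leftarrow(1-\alpha)Q+\alpha\mathcal T_kQ$ to its own table $E$ times. In contrast to EBQAvg, this table is never overwritten by the average. If it differs from the last communicated table $Q^k_{[t-1]}$ by more than $\delta'$ in some entry, the agent sends it, rounded down to multiples of $\delta'$. The server keeps $\bar Q_t=\frac1n\sum_kQ^k_{[t]}$.

After $\lceil\log_2(H/\delta')\rceil$ rounds, call the communicated tables $\hat Q^k$ and their mean $\hat Q$. The server broadcasts the gaps

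$$g_k(s,a)=\max_{a'}\hat Q^k(s,a')-\hat Q^k(s,a)\in[0,H].$$

Each agent also rounds $\mathcal P_k$ to a kernel $P_k$ whose entries are multiples of $1/N$, changing each entry by at most $1/N$.

**The loss from sharing.** For weights $b\in\mathbb R^n_+$, let

$$W(s,b)=\min_\pi\sum_kb_k\,\mathbb E^\pi_{P_k}\Big[\sum_{t\ge0}\gamma^tg_k(s_t,a_t)\ \Big|\ s_0=s\Big].$$

Write $g$ and $P$ for the vectors with coordinates $g_k$ and $P_k$, and $\odot$ for the coordinatewise product. Conditioning on the first step gives

$$W(s,b)=\min_a\Big[\langle b,g(s,a)\rangle+\gamma\sum_{s'}W\big(s',b\odot P(s'|s,a)\big)\Big].\tag{4}$$

The sum depends nonlinearly on all the private kernels. We approximate (4) separately for each nonempty set $K\subseteq\{1,\dots,n\}$ and $b\in\mathbb R^K_+$, padding $b$ with zeros in $W$. The computation for $K$ is done by its *leader* $j=\min K$. Functions with subscript $K$ ignore coordinates outside $K$.

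**Models of a row.** Fix $K$ with $|K|\ge2$ and a row $(s,a)$. Let $P(s')=(P_k(s'|s,a))_{k\in K}$ and

$$D(p)=\sum_{k\in K}(\sqrt{p_k}-\sqrt{p_j})^2,\qquad h=\sum_{s'}D(P(s')).$$

The leader receives a positive upper bound $\hat h$ on $h$. Let $\mathcal X=\mathcal S\times(\{0,\frac1N,\dots,1\}^K\setminus\{0\})$. A *model* is a vector $\mu\in\mathbb R_+^{\mathcal X}$ with

$$\sum_{s',p}\mu(s',p)\,p=\mathbf 1,\qquad\sum_p\mu(s',p)\,p_j=P_j(s'|s,a)\ \ \forall s',\qquad\sum_{s',p}\mu(s',p)D(p)\le\hat h.\tag{5}$$

The models form a compact convex set $\mathcal C$, which the leader knows. The true model $\mu^*\in\mathcal C$ puts weight one on each $(s',P(s'))$ with $P(s')\ne0$. We write

$$\mu U(b)=\sum_{s',p}\mu(s',p)\,U(s',b\odot p).$$

Each model defines a distribution $\nu_\mu(s',p)=\mu(s',p)D(p)/\hat h$, with the remaining mass on an extra symbol $\perp$. The leader receives $m$ independent samples from $\nu^*=\nu_{\mu^*}$ (Lemma A.3), with empirical distribution $\tilde\nu$. It maintains a guess $\hat\nu$ of $\nu^*$, initially uniform on $\mathcal X\cup\{\perp\}$, and the set

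$$\mathcal N=\{\mu\in\mathcal C:|\nu_\mu-\hat\nu|_1\le\rho\}.$$

All of these objects depend on $K$ and on the row.

**Upper and lower values.** Fix a scale $M$. For singletons, put $U^+_K=\hat U_K=0$. For larger $K$, define

$$c(s,a,b)=\langle b,g(s,a)\rangle+\lambda M\hat h\,|b|_1,\qquad F(s,b)=\min\Big\{M|b|_1,\ \min_{k\in K}\big[H^2b_k+\hat U_{K\setminus k}(s,b)\big]\Big\}.$$

Let $U^\pm=U_K^\pm$ solve

$$\begin{aligned}U^+(s,b)&=\min\Big\{F(s,b),\ \min_a\big[c(s,a,b)+\gamma\max_{\mu\in\mathcal N}\mu U^+(b)\big]\Big\},\\U^-(s,b)&=\min\Big\{F(s,b),\ \min_a\big[c(s,a,b)+\gamma\min_{\mu\in\mathcal N}\mu U^-(b)\big]\Big\}.\end{aligned}\tag{6}$$

**Events.** To *test* a nonempty convex set $\mathcal B\subseteq\mathcal C\setminus\mathcal N$, the leader chooses $f$ with $|f|_\infty=1$ such that

$$\langle\nu_\mu-\hat\nu,f\rangle\ge\rho\quad\text{for all }\mu\in\mathcal B.$$

Such an $f$ exists by separating $\{\nu_\mu:\mu\in\mathcal B\}$ from the $\ell_1$-ball of radius $\rho$ around $\hat\nu$. An *event* occurs if

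$$\langle\tilde\nu-\hat\nu,f\rangle>\rho/2,\tag{7}$$

in which case $\hat\nu$ is multiplied by $e^{\rho f/4}$ and normalized. These events cost no messages. Their rarity is what allows a small sample to be reused.

A *sweep* proceeds as follows. If some row has $\mathcal N=\emptyset$, the leader tests $\mathcal C$ for that row. Otherwise it solves (6). Then, for each row and each $b$ in a fine grid $\mathcal G$, it tests whichever of the sets

$$\Big\{\mu\in\mathcal C:\mu U^+(b)>\max_{\mu'\in\mathcal N}\mu'U^+(b)\Big\},\qquad\Big\{\mu\in\mathcal C:\mu U^-(b)<\min_{\mu'\in\mathcal N}\mu'U^-(b)\Big\}\tag{8}$$

are nonempty. A sweep stops at its first event. All choices follow fixed deterministic rules, and the samples are used only through (7). The leader aborts if a row has more than $N_{\rm ev}$ events, or if a test of $\mathcal C$ produces no event.

**Upload.** After a sweep without events, the leader uploads $U_K^+$ on a coarse grid $\mathcal G'$, rounded up to multiples of $\sigma\delta$. From these values $\tilde U$, every agent forms

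$$\hat U_K(s,b)=\inf_{z\in\mathcal G',\,r\ge0}\big[r\,\tilde U(s,z)+\Gamma\,|(b-rz)_+|_1\big].\tag{9}$$

**Algorithm 1** Corrected Event-Based QAvg

**Require:** accuracies $\eta,\delta$, failure probability $\beta$, step-size $\alpha$, number of local updates $E$

1. Run the warm-up and broadcast the gaps.
2. For each $K$ with $|K|\ge2$ and each row, give the leader $\hat h$ and $m$ samples.
3. **For** $M=\delta,2\delta,4\delta,\dots$:
   - **For** each such $K$, in order of increasing size, the leader resets its guesses, sweeps until no event occurs, and uploads.
   - **If** every leader reports $U_K^+(s,b)<M|b|_1$ for all $s$ and $b\neq0$, accept $M$ and leave the loop.
4. For $K=\{1,\dots,n\}$ and $b_0=\mathbf 1/n$, agent 1 sends $Y(s,a)=\max_{\mu\in\mathcal N}\mu U_K^+(b_0)$ to precision $\sigma\delta$.
5. **Return** $\bar Q=\hat Q-\gamma Y$.

The computation also defines a shared policy $\hat\pi$. It starts with $K=\{1,\dots,n\}$ and $b=b_0$, and replaces $b$ by $b\odot P(s'|s,a)$ after each transition. At each state $s$ after the first, it removes indices $k$ from $K$ as long as $|K|\geq 2$ and $U_K^+(s,b)=H^2b_k+\hat U_{K\setminus k}(s,b)$ for some $k\in K$. It then plays a minimizing action in the first line of (6), or an action with $g_k(s,a)=0$ if $K=\{k\}$.

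## 5. Convergence Analysis

Let $\eta,\delta,\beta\in(0,1)$ and $\Lambda=\log\frac{2nSAH}{\eta\delta\beta}$.

**Theorem 5.1.** *Let $\alpha\in(0,1]$ and $E\ge\frac{\log2}{\alpha(1-\gamma)}$. For any table $Q'$ with $|Q_*^k-Q'|_\infty\le\epsilon$ for all $k$, the warm-up satisfies*

$$|\bar Q_t-Q'|_\infty\le2^{-t}|\bar Q_0-Q'|_\infty+\delta'+(1+2^{-t})\epsilon.\tag{10}$$

*With probability at least $1-\beta$, Algorithm 1 terminates with*

$$|\bar Q-Q_*|_\infty\le\delta+\eta\epsilon_0,\qquad|Q^{\hat\pi}-Q_*|_\infty\le\delta+\eta\epsilon_0,\tag{11}$$

*after $O(n\Lambda)$ rounds and $SA\,(n\Lambda/\eta)^{O(n)}$ bits. A variant attains (11), with the same probability, using $SA\,(nH\Lambda/\eta)^{O(1)}$ bits.*

*Proof.* See Appendix A. □

The warm-up thus retains the geometric bound of Er & Muehlebach (2024), and the correction removes its floor. For their memoryless target, (3) and (11) give

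$$|\bar Q-Q_\circ|_\infty\le\delta+(1+\eta)\epsilon,\qquad Q^{\hat\pi}\ge Q_\circ-\delta-\eta\epsilon.$$

The remaining $\epsilon$ in the first bound arises only because policies with memory can do better than $\pi_\circ$.

Geometric convergence cannot continue below the floor.

**Theorem 5.2.** *Let $n=2$, $\gamma\ge\frac12$, $S\ge8$, $A\ge2$, and $\delta\le\eta\le\frac1{40}$. Any protocol that attains $|\bar Q-Q_*|_\infty\le\delta+\eta\epsilon_0$ with probability at least $2/3$ on every instance needs $\Omega(SA\min\{1/\eta,S\})$ bits in the worst case.*

*Proof.* See Appendix B. □

## 6. Analytical Evaluation

We compare the targets and algorithms on three exactly solvable examples with two environments. Each contains a *guessing state* $x$. In environment $k$, action $k$ leads from $x$ to a winning state with reward one, and the other action leads to a losing state. All other rewards are zero.

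**Single Guess:** A start state leads to $x$, and both outcomes lead to an absorbing state. Here $\epsilon=\gamma/2$ for the target $Q_*$. At the start state, $Q_*=Q_\circ=\gamma^2/2$. Run from zero with $\alpha=1$, $E\ge3$, and threshold below one, EBQAvg returns the mean of the local optima, which equals $\gamma^2$ there. Its error remains $\gamma\epsilon$, so the floor belongs to that algorithm and cannot be removed by a better analysis.

**Repeated Guess:** Both outcomes lead back to $x$. Put $v=\gamma/(1-\gamma^2)$. The first guess reveals the environment, so $Q_*(x,a)=v-\gamma/2$ and $\epsilon=\gamma/2$ for this target. From $x$, the averaged kernel has optimal value $v/2$, and every memoryless policy has average return $v/2$. Both fall short by order $H\epsilon$ as $\gamma\to1$.

**Two Entrances:** Modify the first example to have two equally likely start states. From the $k$-th, only environment $k$ moves to $x$, and the other is absorbed. Every memoryless policy is then optimal in its class, while $Q_\circ$ at the first start state ranges over $[0,\gamma^2/2]$. The memoryless target is therefore determined only up to order $\epsilon$. This is why the two-sided bound (11) is stated for $Q_*$.

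## 7. Discussion and Future Work

For a fixed number of agents and fixed $\eta$, error $\delta+\eta\epsilon$ is attainable with polylogarithmically many Q-tables' worth of communication. Sending a kernel takes $S$ tables.

The result has several limitations. It is asymptotic, its exponents are large, and we prove no bound on local running time. The sampled kernel entries are revealed to the server and the leaders. The server obtains $\bar Q$ in full, but $\hat\pi$ remains distributed: executing it requires each agent to report the probability of each observed transition and the leader to choose the action. That traffic is not included in Theorem 5.1.

The main open question is whether communication can be polynomial in $n$ and polylogarithmic in $H$ simultaneously. Theorem 5.1 achieves each separately.

## A. Proof of Theorem 5.1

We fix the parameters and then prove one lemma for each step of the argument.

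**Definition A.1.** Set

$$\delta'=\frac{\delta}{48H},\qquad N=\Big\lceil\frac{8SH^3}{\delta}\Big\rceil,\qquad\sigma=\frac{\eta}{40n^2},\qquad\Gamma=5H^3,$$

$$\theta=\frac{\sigma\delta}{n\Gamma},\qquad\tau=\frac{\sigma\delta}{2\Gamma H},\qquad\lambda=\frac{\sigma}{1200n^2\log(1+1/\theta)},\qquad\rho=\frac{\sigma^3\lambda}{216}.$$

The fine grid $\mathcal G$ is a $\tau$-net in $\ell_1$ of the probability simplex on $K$, of size at most $(2+n/\tau)^n$. The coarse grid $\mathcal G'$ consists of the vectors whose coordinates are either $0$ or of the form $e^{-i\sigma}\ge\theta$ with $i\in\{0,1,\dots\}$.

We consider only scales $M=2^i\delta\le4H^2$, and show later that one of them is accepted. Let $N_{\rm sc}=O(\Lambda)$ be their number. Finally, set

$$N_{\rm ev}=\lceil32\rho^{-2}\log(|\mathcal X|+1)\rceil,\qquad N_{\rm te}=2|\mathcal G|(SAN_{\rm ev}+1),$$

$$m=\Big\lceil32\rho^{-2}\Big((N_{\rm ev}+1)\log(N_{\rm te}+1)+\log\frac{2^{n+2}SAN_{\rm sc}}{\beta}\Big)\Big\rceil.$$

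Since $\log|\mathcal X|$ and $\log|\mathcal G|$ are $O(n\Lambda)$, we have $m\le(n\Lambda/\eta)^{O(1)}$.

**Lemma A.2.** *Inequality (10) holds. Moreover, let*

$$J^\pi(s,a)=\frac1n\sum_k\mathbb E^\pi_{P_k}\Big[\sum_{t\ge1}\gamma^tg_k(s_t,a_t)\ \Big|\ s_0=s,\ a_0=a\Big].$$

*Then $|Q^\pi-(\hat Q-J^\pi)|_\infty\le\delta/4$ for every $\pi$. Also $W(s,b)\le B|b|_1$, where $B=\min\{H^2,\ n\epsilon_0+n\delta/4\}$.*

*Proof.* Each local update contracts the distance to $Q_*^k$ by $1-\alpha(1-\gamma)$, so each round at least halves it. Hence

$$|Q^k_{[t]}-Q_*^k|_\infty\le2^{-t}|\bar Q_0-Q_*^k|_\infty+\delta'.$$

The triangle inequality and averaging give (10). At the end of the warm-up, $|\hat Q^k-Q_*^k|_\infty\le2\delta'$. Thus $g_k$ is within $4\delta'$ of the true gap $g_k^*(s,a)=\max_{a'}Q_*^k(s,a')-Q_*^k(s,a)$.

Telescoping the Bellman equation shows that the return of $\pi$ from $(s,a)$ in environment $k$ equals

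$$Q_*^k(s,a)-\mathbb E^\pi_{\mathcal P_k}\sum_{t\ge1}\gamma^tg_k^*(s_t,a_t).$$

Replacing $\mathcal P_k$ by $P_k$ changes the law of $(s_t,a_t)$ by at most $tS/N$ in $\ell_1$. Since $\sum_tt\gamma^t\le H^2$, the total error is at most $2\delta'+4\delta'H+SH^3/N\le\delta/4$.

The same computation, including the gap at $t=0$, gives $W(s,b_0)\le\epsilon_0+\delta/4$. The function $W$ is nondecreasing and positively homogeneous in $b$, and $b\le n|b|_1b_0$. This proves the second bound in $B$. The first follows from $g_k\le H$. □

**Lemma A.3.** *There is a protocol using $O(\Lambda)$ rounds and $2^nSA\,(n\Lambda/\eta)^{O(1)}$ bits with the following property. With probability at least $1-\beta/2$ over a shared random matrix, every set and row satisfies*

$$h\le\hat h\le36h+1/H.\tag{12}$$

*Given such a matrix, all samples are independent and have their respective laws $\nu^*$.*

*Proof.* Round the square roots of kernel entries down to multiples of $1/(4N)$. Distinct entries have square roots at least $1/(2N)$ apart. So the version $D'$ of $D$ computed from rounded roots satisfies $D/4\le D'\le9D/4$.

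Arrange the states as the leaves of a binary tree of depth $L=\lceil\log_2S\rceil$. For a node $I$, let $h'(I)=\sum_{s'\in I}D'(P(s'))$.

We use the following bound of Achlioptas (2003). If $\Pi$ has $d$ rows of independent uniform signs and $0<\xi\le1/2$, then for each fixed $y$, the number $|\Pi y|_2^2/d$ lies in $(1\pm\xi)|y|_2^2$ except with probability $2e^{-d\xi^2/6}$.

On request, each agent sends $\Pi$ times its vector of rounded roots, with the entries outside $I$ set to zero. By linearity, the server obtains an estimate $\tilde h(I)$ of $h'(I)$. Put $\iota=\log2/(2L+1)$, $\xi=\iota/2$, and take $d=O(\Lambda^3)$ large enough. By a union bound over rows, nodes, and pairs of agents, all estimates are correct within a factor $e^{\iota}$ with probability at least $1-\beta/2$.

Set $\hat h=8\tilde h(\mathcal S)+1/H$. This gives the upper bound in (12). If $\tilde h(\mathcal S)=0$, then $h=0$ and every sample is $\perp$. Otherwise, the server descends the tree, choosing each child with probability proportional to its estimate. It reaches $s'$ with a known probability

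$$q(s')\ge e^{-2L\iota}\frac{h'(\{s'\})}{h'(\mathcal S)}\ge\frac{h'(\{s'\})}{2\tilde h(\mathcal S)}\ge\frac{D(P(s'))}{\hat h}.$$

Summing over $s'$ gives $h\le\hat h$. The server asks for $P(s')$ and outputs $(s',P(s'))$ with probability $D(P(s'))/(\hat h\,q(s'))$, and $\perp$ otherwise. The output has law $\nu^*$.

All descents use independent randomness and run in parallel. Each transmits $(n\Lambda)^{O(1)}$ numbers of $O(\Lambda)$ bits. □

From now on, fix such a matrix. Since $h\le2(n-1)$, we have $\hat h\le72n$ and $\lambda\hat h\le1$. Call a function of $(s,b)$ *regular* if it is nonnegative and, in $b$, nondecreasing, positively homogeneous, and $\Gamma$-Lipschitz in $\ell_1$.

**Lemma A.4.** *If all sets $\mathcal N$ are nonempty, the equations (6) have unique regular solutions. They are the limits of value iteration from zero and satisfy $U^\pm\le M|b|_1$. The function $\hat U_K$ is regular, and*

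$$U^+_K\le\hat U_K\le U^+_K+4\sigma M|b|_1.$$

*Proof.* By induction on $|K|$, the function $F$ is regular. The first constraint in (5) gives

$$\sum_{s',p}\mu(s',p)\,|y\odot p|_1=|y|_1\quad\text{for all }y\in\mathbb R^K.$$

Thus $U\mapsto\mu U$ preserves regularity and is nonexpansive in the supremum norm over $|b|_1=1$. The cost $c$ has Lipschitz constant at most $H+M\le5H^2=(1-\gamma)\Gamma$. Both right-hand sides of (6) are therefore $\gamma$-contractions on the complete space of regular functions, and both are at most $F\le M|b|_1$.

Regularity of $\hat U_K$ follows directly from (9). Since $b\le rz+(b-rz)_+$, regularity of $U_K^+$ gives $U_K^+\le\hat U_K$.

For the upper bound, let $|b|_1=1$. Form $z\in\mathcal G'$ by setting the coordinates of $b$ below $\theta$ to zero and rounding the others up. Then $z\le e^\sigma b$ and $|(b-z)_+|_1\le n\theta$. Taking $r=1$ in (9) and using $\delta\le M$ gives

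$$\hat U_K(s,b)\le e^\sigma U_K^+(s,b)+\sigma\delta+\Gamma n\theta\le U_K^+(s,b)+4\sigma M.\qquad\square$$

The next lemma does not assert that $\mu^*\in\mathcal N$. It asserts only that $\mathcal N$ brackets the true model on the two functions that the leader has computed.

**Lemma A.5.** *With probability at least $1-\beta/2$, no leader aborts at any of the scales considered. Moreover, after each final sweep, every row and every $b$ with $|b|_1=1$ satisfy*

$$\mu^*U^+(b)\le\max_{\mu\in\mathcal N}\mu U^+(b)+\frac{\sigma M}{H},\qquad\min_{\mu\in\mathcal N}\mu U^-(b)\le\mu^*U^-(b)+\frac{\sigma M}{H}.\tag{13}$$

*Proof.* Fix $M$, $K$, and a row. Condition on all samples except those of this row for this $K$. This fixes the uploads of all proper subsets of $K$.

There are at most $SAN_{\rm ev}+1$ sweeps, so the row is tested at most $N_{\rm te}$ times. Each of its test functions is determined by the outcomes of its earlier tests. These outcomes form a binary string of length less than $N_{\rm te}$ with at most $N_{\rm ev}$ ones. Hence all its test functions belong to a family of size at most $(N_{\rm te}+1)^{N_{\rm ev}+1}$ that does not depend on its samples.

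For each member $f$, Hoeffding's inequality gives

$$|\langle\tilde\nu-\nu^*,f\rangle|\le\rho/4\tag{14}$$

except with probability $2e^{-m\rho^2/32}$. By the choice of $m$, (14) holds for all tests, rows, sets, and scales with probability at least $1-\beta/2$. Assume that it does.

An event then implies $\langle\nu^*-\hat\nu,f\rangle>\rho/4$. By Hoeffding's lemma, the update changes $\mathrm{KL}(\nu^*\|\hat\nu)$ by

$$-\frac\rho4\langle\nu^*,f\rangle+\log\langle\hat\nu,e^{\rho f/4}\rangle\le-\frac\rho4\langle\nu^*-\hat\nu,f\rangle+\frac{\rho^2}{32}\le-\frac{\rho^2}{32}.$$

The divergence is nonnegative and starts at most at $\log(|\mathcal X|+1)$. So no row has more than $N_{\rm ev}$ events.

Conversely, if a tested set contains $\mu^*$, then $\langle\tilde\nu-\hat\nu,f\rangle\ge3\rho/4$ and an event occurs. In particular, a test of $\mathcal C$ always produces an event. Thus the leader never aborts, and in the final sweep neither set in (8) contains $\mu^*$.

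This proves (13) without the error terms for $b\in\mathcal G$. Both sides are $\Gamma$-Lipschitz in $b$, so passing to the whole simplex costs at most $2\Gamma\tau\le\sigma M/H$. □

**Lemma A.6.** *For $|K|\ge2$, we have $U^+\le e^{2\sigma}U^-$. Moreover, for every row and $|b|_1=1$,*

$$\max_{\mu\in\mathcal N}\mu U^+(b)\le e^{2\sigma}\min_{\mu\in\mathcal N}\mu U^-(b)+\sigma M.\tag{15}$$

*Proof.* For $b,b'\in\mathbb R_+^K$, let $\ell_k=\log(b_k/b_k')$. Set $\ell_k=0$ if both coordinates vanish, and $|\ell_k|=\infty$ if exactly one does. Define

$$\Theta(b,b')=|b|_1\min\{1,\ |\ell|_2^2/\sigma^2\}.$$

We will prove, for all $s,b,b'$, that

$$U^+(s,b)\le e^{2\sigma}U^-(s,b')+M\Theta(b,b').\tag{16}$$

*Step 1: pairing two models.* Let $\mu,\mu'\in\mathcal N$. We build a finite list of triples $(s',u,v)$ with $u,v\in\mathbb R_+^K$.

For each $(s',p)$, include the *common* triple $(s',\omega p,\omega p)$, where $\omega=\min\{\mu(s',p),\mu'(s',p)\}$. This leaves the vectors $(\mu(s',p)-\omega)p$ on one side and $(\mu'(s',p)-\omega)p$ on the other.

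For each $s'$, the $j$-th coordinates of the leftover vectors have the same sum on both sides, by the second constraint in (5). Split the vectors with positive $j$-th coordinate into scalar multiples of themselves, and pair the pieces so that $u_j=v_j$. Pair each vector with zero $j$-th coordinate with the zero vector. Call these triples *residual*.

Summing over all triples, $\sum u=\sum v=\mathbf 1$. For positively homogeneous $U$, we have $\mu U(b)=\sum U(s',b\odot u)$ and $\mu'U(b')=\sum U(s',b'\odot v)$. Since $D$ is also positively homogeneous,

$$\sum_{\rm residual}\big(D(u)+D(v)\big)=\sum_{s',p}|\mu-\mu'|(s',p)\,D(p)\le\hat h\,|\nu_\mu-\nu_{\mu'}|_1\le2\rho\hat h.\tag{17}$$

*Step 2: one triple.* Suppose $|b|_1=1$ and $|\ell|_2<\sigma$. For a residual triple, put $r^2=D(u)+D(v)$ and $w=u_j=v_j$. We claim that

$$\sigma^2\Theta(b\odot u,b'\odot v)\le|\ell|_2^2\langle b,u\rangle+2\langle\ell,u-v\rangle+108r^2.\tag{18}$$

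Write $\sqrt{u_k}=\sqrt w+y_k$ and $\sqrt{v_k}=\sqrt w+y_k'$. Then $|y|_2^2+|y'|_2^2=r^2$ and $|y-y'|_2\le\sqrt2\,r$.

First suppose $\sqrt w\le2r$. All the square roots are then at most $3r$. So the left side of (18) is at most $\langle b,u\rangle\le9r^2$. Also $|u-v|_2\le6\sqrt2\,r^2$, which gives $2\langle\ell,u-v\rangle\ge-18r^2$. This proves (18) in this case.

Now suppose $\sqrt w>2r$. By homogeneity in $(u,v)$, we may take $w=1$, so that $r<1/2$. Put $\zeta_k=\log(u_k/v_k)$ and $\bar u=\langle b,u\rangle$. On $[-\frac12,\frac12]$, the function $2\log(1+x)$ is $4$-Lipschitz and differs from $(1+x)^2-1$ by at most $3x^2$. Therefore

$$|\zeta|_2^2\le32r^2,\qquad|\zeta-(u-v)|_2\le3r^2,\qquad|\bar u-1|\le\tfrac52r,\qquad\bar u\le\tfrac94.$$

The left side of (18) is at most

$$\bar u|\ell+\zeta|_2^2=\bar u|\ell|_2^2+2\langle\ell,u-v\rangle+2\langle\ell,\zeta-u+v\rangle+2(\bar u-1)\langle\ell,\zeta\rangle+\bar u|\zeta|_2^2.$$

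The last three terms are at most $6r^2$, $30r^2$, and $72r^2$, which proves (18).

For a common triple, (18) holds without its last term, because each log-ratio is unchanged or becomes zero. Now sum over all triples. The linear terms cancel, and (17) with $216\rho=\sigma^3\lambda$ yields

$$\sum\Theta(b\odot u,b'\odot v)\le\Theta(b,b')+\sigma\lambda\hat h.$$

Consequently, any regular pair $U^\pm$ satisfying (16) also satisfies, for these $b,b'$,

$$\mu U^+(b)\le e^{2\sigma}\mu'U^-(b')+M\Theta(b,b')+\sigma\lambda M\hat h.\tag{19}$$

*Step 3: induction.* The zero functions satisfy (16). We show that one step of value iteration preserves it. The case $b=0$ is trivial, so scale $(b,b')$ to have $|b|_1=1$.

If $|\ell|_2\ge\sigma$, then $\Theta=1$. The claim holds because the new upper value is at most $M$.

Otherwise $b\le e^\sigma b'$. If the new lower value at $(s,b')$ equals $F(s,b')$, use $F(s,b)\le e^\sigma F(s,b')$. If it is attained by an action $a$, use the same action for the upper value and apply (19). The extra term is absorbed by the cost:

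$$c(s,a,b)+\sigma\lambda M\hat h\le(1+\sigma)\,c(s,a,b)\le e^{2\sigma}c(s,a,b').$$

Passing to the limit proves (16) for the solutions of (6). Taking $b'=b$ in (16) and (19) proves the lemma. □

It remains to show that the artificial cost $\lambda M\hat h$ adds little in total. The reason is that persistent disagreement makes some environment unlikely enough to be discarded.

**Lemma A.7.** *Let $\Psi(b)=|b|_1\sum_{k\in K}\log\big(1+\frac{b_k}{\theta|b|_1}\big)$, with $\Psi(0)=0$. If $|b|_1=1$ and $b_k\ge\theta$ for all $k\in K$, then every row satisfies*

$$\mu^*\Psi(b)\le\Psi(b)-\frac{h}{32n}.$$

*Proof.* Within the row, put

$$\bar p=\sum_kb_kP_k,\qquad w_k=\frac{b_k}{\theta+b_k}\ge\frac12,\qquad q_k=(1-w_k)\bar p+w_kP_k.$$

Substituting into $\Psi$, and using that KL divergence dominates squared Hellinger distance, gives

$$\Psi(b)-\mu^*\Psi(b)=\sum_k\mathrm{KL}(\bar p\,\|\,q_k)\ge\sum_k|\sqrt{\bar p}-\sqrt{q_k}|_2^2.$$

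At each next state, $|q_k-\bar p|=w_k|P_k-\bar p|$ and $\sqrt{q_k}+\sqrt{\bar p}\le2(\sqrt{P_k}+\sqrt{\bar p})$. Hence $|\sqrt{q_k}-\sqrt{\bar p}|\ge\frac14|\sqrt{P_k}-\sqrt{\bar p}|$. Finally, the triangle inequality gives $h\le2n\sum_k|\sqrt{P_k}-\sqrt{\bar p}|_2^2$. □

In the remaining lemmas, we assume the conclusion of Lemma A.5.

**Lemma A.8.** *For $|K|\ge2$ and $|b|_1=1$,*

$$U_K^-\le W+(10|K|-17)\sigma M,\qquad U_K^+\le\hat U_K\le W+10(|K|-1)\sigma M.$$

*Proof.* The second statement holds for singletons. Assume it for sets of size $|K|-1$. Put $\kappa=10(|K|-2)\sigma$ and

$$Z(s,b)=W(s,b)+(\kappa+\sigma+\lambda)M|b|_1+1152\,n\lambda M\,\Psi(b).$$

Since $0\le\Psi(b)\le n\log(1+1/\theta)|b|_1$, the choice of $\lambda$ gives $Z\le W+(\kappa+2\sigma)M|b|_1$. Let $\Delta$ be the supremum of $U^--Z$ over all $s$ and $|b|_1=1$. It is finite. Fix such a pair $(s,b)$.

If some $b_k<\theta$, then the induction hypothesis and monotonicity of $W$ give

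$$U^-(s,b)\le F(s,b)\le H^2\theta+W(s,b)+\kappa M\le Z(s,b).$$

Otherwise, let $a$ attain the minimum in (4). By (12), the artificial cost is at most $36\lambda Mh+\lambda M/H$. The decrease of $\Psi$ in Lemma A.7 pays for the first term, since $1152=36\cdot32$. Discounting the term $\lambda M|b|_1$ of $Z$ pays for the second. Thus

$$c(s,a,b)+\gamma\mu^*Z(b)\le Z(s,b).\tag{20}$$

Together with (6) and (13), this gives

$$U^-(s,b)\le c(s,a,b)+\gamma\mu^*U^-(b)+\frac{\sigma M}{H}\le Z(s,b)+\gamma\Delta+\frac{\sigma M}{H}.$$

The two cases show $\Delta\le\max\{0,\gamma\Delta+\sigma M/H\}$, so $\Delta\le\sigma M$. Therefore $U^-\le W+(\kappa+3\sigma)M$, which is the first statement.

By Lemma A.6 and $U^-\le M$, we have $U^+\le U^-+3\sigma M$. Lemma A.4 adds at most $4\sigma M$ more, which gives the second statement. □

**Lemma A.9.** *If $M$ is accepted, then $J^{\hat\pi}\le\gamma(Y+2\sigma M)$, where $Y$ is taken before rounding.*

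*Proof.* For $b\in\mathbb R_+^n$, define

$$\Phi(K,s,b)=U_K^+(s,b)+H^2\sum_{k\notin K}b_k+\sigma M|b|_1.$$

Removing an index as $\hat\pi$ does cannot increase $\Phi$, because $U^+_{K\setminus k}\le\hat U_{K\setminus k}$.

Suppose the removals stop with $|K|\ge2$. Then $b$ is nonzero on $K$. Since $M$ was accepted, no term of $F$ attains the minimum in the first line of (6), so the chosen action $a$ does. By (13),

$$\sum_{k\in K}b_kg_k(s,a)+\gamma\mu^*U_K^+(b)\le U_K^+(s,b)+\frac{\sigma M}{H}|b|_1.$$

For a singleton this also holds, because the left side is zero. For $k\notin K$, we have $g_k+\gamma H^2\le H^2$. Adding these bounds gives

$$\langle b,g(s,a)\rangle+\gamma\sum_{s'}\Phi\big(K,s',b\odot P(s'|s,a)\big)\le\Phi(K,s,b).$$

Iterate this inequality over histories and use $\Phi\ge0$. It follows that the $b$-weighted discounted gap of $\hat\pi$ from $(K,s,b)$ is at most $\Phi(K,s,b)$.

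Apply this after the first transition, with $K=\{1,\dots,n\}$. We obtain $J^{\hat\pi}\le\gamma(\mu^*U_K^+(b_0)+\sigma M)$, and (13) completes the proof. □

The lemmas now combine to give the main result. Inequality (10) was proved in Lemma A.2, so the following part remains.

**Theorem.** *With probability at least $1-\beta$, both $\bar Q$ and $Q^{\hat\pi}$ are within $\delta+\eta\epsilon_0$ of $Q_*$, and Algorithm 1 uses $O(n\Lambda)$ rounds and $SA(n\Lambda/\eta)^{O(n)}$ bits. A variant attains the same accuracy with $SA(nH\Lambda/\eta)^{O(1)}$ bits.*

*Proof.* The conclusions of Lemmas A.3 and A.5 hold together with probability at least $1-\beta$.

*Termination.* By Lemmas A.2 and A.8, $U_K^+\le(B+10n\sigma M)|b|_1$. Since $10n\sigma<1/2$, the loop ends no later than the first scale $M\ge2B$. The accepted scale therefore satisfies

$$M\le\max\{\delta,4B\}\le\min\{4H^2,\ 4n\epsilon_0+n\delta\}.$$

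In particular, $10n\sigma M\le\eta\epsilon_0+\delta/4$.

*Accuracy.* Take $K=\{1,\dots,n\}$ and put $J_*=\min_\pi J^\pi=\gamma\mu^*W(b_0)$. By (15), (13), and Lemma A.8,

$$Y\le\min_{\mu\in\mathcal N}\mu U^-(b_0)+4\sigma M\le\mu^*U^-(b_0)+5\sigma M\le\mu^*W(b_0)+(10n-12)\sigma M.$$

Lemma A.9 gives $J_*\le J^{\hat\pi}\le\gamma(Y+2\sigma M)$. Hence both $J^{\hat\pi}$ and $\gamma Y$ are within $10n\sigma M$ of $J_*$, also after $Y$ is rounded.

By Lemma A.2, $Q_*$ is within $\delta/4$ of $\hat Q-J_*$, and $Q^{\hat\pi}$ is within $\delta/4$ of $\hat Q-J^{\hat\pi}$. This proves (11).

*Communication.* The warm-up takes $O(\Lambda)$ rounds, with $O(\Lambda)$ bits per table entry. Lemma A.3 bounds the cost of sampling. Sets of equal size are handled in parallel, so each of the $O(\Lambda)$ scales takes $O(n)$ rounds. At each scale, each of at most $2^n$ sets produces $S|\mathcal G'|$ numbers of $O(\Lambda)$ bits, which are forwarded to at most $n$ agents. Finally,

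$$|\mathcal G'|\le\big(2+\sigma^{-1}\log(1/\theta)\big)^n=(n\Lambda/\eta)^{O(n)}.$$

*The variant.* Let the server act as the leader and treat only $K=\{1,\dots,n\}$. Replace the reference coordinate $p_j$ by the constant zero, so that $D(p)=|p|_1$, and omit the second constraint in (5). Use

$$\hat h=h=n,\qquad F=M|b|_1,\qquad\lambda=\frac{\sigma}{nH},$$

and recompute the parameters that depend on $\lambda$. To sample from $\nu^*$, choose $k$ uniformly, draw $s'$ from $P_k(\cdot|s,a)$, and collect $P(s')$.

The proofs of Lemmas A.4–A.6 still apply, with every residual vector paired with zero and $w=0$. In Lemma A.8, the function $Z=W+\sigma M|b|_1$ satisfies (20) at every $b$. This gives $U^-\le W+2\sigma M|b|_1$ and $U^+\le W+5\sigma M|b|_1$, which imply the bounds used above. The policy never removes an index and acts arbitrarily if $b=0$, so Lemma A.9 also holds.

Termination and accuracy follow as before. No coarse grids are transmitted, and now $m\le(nH\Lambda/\eta)^{O(1)}$. □

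## B. Proof of Theorem 5.2

We reduce from set disjointness. Deciding whether two privately held subsets of a $d$-element set intersect requires $\Omega(d)$ bits at error probability $1/3$, even with shared randomness (Kalyanasundaram & Schnitger, 1992).

Put $r=\min\{\lfloor1/(40\eta)\rfloor,\lfloor S/4\rfloor\}\ge1$. Use $r$ guessing states, one winning state, one absorbing state, and $S-r-2\ge S/2$ start states. The winning state has reward one and leads to the absorbing state. All other rewards are zero. At a guessing state in environment $k$, action $k$ leads to the winning state, and all other actions lead to the absorbing state.

Identify the universe with triples consisting of a start state, an action, and a guessing state, so that $d\ge SAr/2$. The input of agent $k$ is a family of sets $X^k_{s,a}\subseteq\{1,\dots,r\}$. From a start row $(s,a)$, environment $k$ moves to each guessing state in $X^k_{s,a}$ with probability $1/r$, and is absorbed with the remaining probability.

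At each guessing state reachable from $(s,a)$, an action wins in at most one environment. Some action wins in an environment that reaches this state. Therefore

$$Q_*(s,a)=\frac{\gamma^2}{2r}\,\big|X^1_{s,a}\cup X^2_{s,a}\big|.$$

All values lie in $[0,1]$, so $\epsilon_0\le1$. The permitted error is thus at most

$$2\eta\le\frac1{20r}<\frac{\gamma^2}{4r}.$$

Rounding $\bar Q$ recovers the size of every union. Let agent 1 simulate the server, and let agent 2 send the total size of its input using $O(\log d)$ further bits. The inputs are disjoint exactly when their sizes add up to the size of their union. The protocol must therefore use $\Omega(d)=\Omega(SA\min\{1/\eta,S\})$ bits. □
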